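# Recognizing a Hidden Hypergraph up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden hypergraph with $t$ vertices and at most $s$ edges, each of size at most $\ell$, can be learned with $s\ell\log_2t\,(1+o(1))$ adaptive edge-detecting queries, and this is optimal. We ask how many queries are needed to find only its isomorphism type. For fixed $s$ and $\ell$ we prove that the answer is
$$\max\{(s-1)\ell,\ (\ell-1)/C_s\}\,\log_2t\,(1+o(1)),$$
where $C_s$ is the zero-error capacity of an $s$-user version of Blackwell's binary multiplying channel. For every $s\ge6$ the coefficient equals $(s-1)\ell$. For $s=2$ and $\ell\ge3$ the channel term dominates; for example, at $s=2$, $\ell=3$ the coefficient lies between $3.09$ and $3.31$. We also characterize the non-adaptive algorithms for this problem exactly, in terms of cover-free codes.

## 1 Introduction

We start with notation. Put $[N]\triangleq\{1,\dots,N\}$. A *hypergraph* $H=H(V,E)$ consists of a vertex set $V$ and a possibly empty family $E$ of non-empty subsets of $V$, called edges. We assume that no edge contains another, since the larger edge would be invisible to the queries below. The *degree* of a vertex is the number of edges containing it, and vertices of positive degree are *active*. Two hypergraphs on $V$ are *isomorphic* if a permutation of $V$ takes one to the other.

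The integers $s,\ell\ge1$, $s\ell>1$, are fixed throughout. Constants in $O(\cdot)$ may depend on them.

### 1.1 Statement of the problem

Let $\mathcal F(t,s,\ell)$ be the family of hypergraphs on $V=[t]$ with at most $s$ edges, each of size at most $\ell$. A hidden $H\in\mathcal F(t,s,\ell)$ is accessed through *edge-detecting queries*. For $S\subseteq V$, the answer $Q(S)$ is $1$ if $S$ contains an edge and $0$ otherwise. An *adaptive* algorithm chooses each query after seeing the earlier answers, while a *non-adaptive* one fixes all queries in advance. Unless stated otherwise, algorithms are deterministic and queries are counted in the worst case.

A *searching* algorithm has to output $H$. We call an algorithm *$\mathcal F(t,s,\ell)$-recognizing* if it outputs a hypergraph isomorphic to $H$. In the usual chemical interpretation, it reports how many reactions there are, how many reagents each one needs, and how the reactions share reagents. It need not name the reagents.

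Let $\widetilde N^{a}(t,s,\ell)$ and $\widetilde N^{na}(t,s,\ell)$ be the least numbers of queries of adaptive and non-adaptive recognizing algorithms. Define the *recognition rate*
$$\widetilde R^{a}(s,\ell)\triangleq\limsup_{t\to\infty}\frac{\log_2t}{\widetilde N^a(t,s,\ell)}.$$
The number of isomorphism types is bounded independently of $t$, so counting the possible outputs says nothing about this rate.

Sect. 2 reviews earlier work and introduces the codes and the channel in terms of which the answer is expressed. In Sect. 3 we determine $\widetilde R^a(s,\ell)$ and describe all non-adaptive recognizing algorithms.

## 2 Previous Results

For $\ell=1$, recognition means counting the defectives in group testing. Bshouty et al. [4] show that for deterministic and Las Vegas algorithms even estimating this number is asymptotically as hard as finding the defectives. If a small error probability is allowed, a number of tests independent of $t$ suffices [5].

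For general $\ell$, searching was studied by Angluin and Chen [2] and by Abasi, Bshouty and Mazzawi [3]. D'yachkov, Vorobyev, Polyanskii and Shchukin [1] proved that the adaptive searching rate is $1/(s\ell)$. Their algorithm spends about $\log_2t$ queries on each active vertex, and our question is which of these expenses are needed to see the structure of the hypergraph. We know of no earlier work on this question for $\ell\ge2$.

### 2.1 Cover-Free Codes

A non-adaptive algorithm is a binary matrix $X$ with $t$ columns, called a *code*, whose rows are the indicator vectors of the queries.

**Definition 1.** A code is a *cover-free (CF) $(s,\ell)$-code* if for all disjoint $\mathcal S,\mathcal L\subseteq[t]$ with $|\mathcal S|=s$ and $|\mathcal L|=\ell$, some query contains $\mathcal L$ and avoids $\mathcal S$. The least number of rows of such a code is denoted by $N_{cf}(t,s,\ell)$.

By [6], the CF $(s,\ell)$ property is sufficient for non-adaptive searching, while the CF $(s-1,\ell)$ and CF $(s,\ell-1)$ properties are necessary. We will see that these two necessary conditions characterize recognition.

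### 2.2 The Multiplying Channel

**Definition 2.** Let $s$ users hold $m$-bit messages $x_1,\dots,x_s\in[q]$, where $q=2^m$. A *protocol of length $n$* assigns sets $T_1,\dots,T_s\subseteq[q]$ to every binary word of length less than $n$. At each of $n$ steps, the sets assigned to the word of previous outputs are used. The next output is $1$ if $x_i\in T_i$ for some $i$, and $0$ otherwise.

A tuple $x\in[q]^s$ is *isolated* if no tuple differing from $x$ in exactly one coordinate produces the same output word. A protocol is *zero-error* if all tuples are isolated. Equivalently, each message is determined by the output word together with the other messages.

Let $n_s(m)$ be the least length of a zero-error protocol. Clearly $m\le n_s(m)\le sm$, and concatenation gives $n_s(m+m')\le n_s(m)+n_s(m')$. By Fekete's lemma,
$$C_s\triangleq\lim_{m\to\infty}\frac m{n_s(m)}=\sup_{m\ge1}\frac m{n_s(m)},\qquad \frac1s\le C_s\le1.\tag{1}$$

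For $s=2$, exchanging $0$ and $1$ gives Blackwell's *binary multiplying channel* from Shannon's paper [7] on two-way communication. Let $\overline C$ be the supremum of all $R$ for which there are two-user protocols, one for each large $m$, of length at most $m/R$ and with a fraction $o(1)$ of non-isolated pairs. This fraction is within a constant factor of the least average error probability of decoding. Hence $\overline C$ is the equal-rate Shannon capacity of the channel.

Finding $\overline C$ is a long-standing problem; see [10] for recent work. Shannon proved that $\overline C>0.6169$, and Schalkwijk [8] improved this with a variable-length strategy. We use the converse of Hekstra and Willems [9], which gives
$$C_2\le\overline C<0.6463.\tag{2}$$

Lower bounds on $\overline C$ do not bound $C_2$, which requires both zero error and fixed length. For zero-error protocols that ignore previous outputs, Tolhuizen [11] attains the rate $\log_2(3/2)=0.5849\ldots$, and Janzer's bound [12] shows that their rate cannot exceed $0.591$.

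## 3 New Results

Put
$$c(s,\ell)\triangleq\max\left\{(s-1)\ell,\ \frac{\ell-1}{C_s}\right\}.$$
The lower bound holds for a task that looks much easier than recognition.

**Theorem 1.** *Every algorithm that finds the number of active vertices of $H\in\mathcal F(t,s,\ell)$ makes at least $c(s,\ell)\log_2t-O(1)$ queries.*

Our main result is a matching algorithm.

**Theorem 2.** *Some adaptive $\mathcal F(t,s,\ell)$-recognizing algorithm makes at most $c(s,\ell)\log_2t\,(1+o(1))$ queries. Consequently, $\widetilde R^a(s,\ell)=1/c(s,\ell)$.*

To evaluate the maximum we construct zero-error protocols that use the previous outputs.

**Theorem 3.** *Let $\rho=1.5213\ldots$ be the real root of $\rho^3=\rho+2$. Then $C_2\ge\log_2\rho>0.6053$, and $C_s\ge2C_2/s$ for all $s\ge2$.*

Thus, for $s\ge2$, the first term of the maximum dominates whenever $s(\ell-1)\le1.21\,(s-1)\ell$. Together with (1) and (2), this gives the following values.

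**Corollary.**

1. *$c(s,\ell)=(s-1)\ell$ for all $s\ge6$ and all $\ell$. The same holds for $s=2,3,4,5$ when $\ell\le2,5,10,31$, respectively.*
2. *$c(2,\ell)=(\ell-1)/C_2>\ell$ for all $\ell\ge3$. In particular, $3.09<c(2,3)<3.31$.*
3. *$c(1,\ell)=\ell-1$.*

In the first case, recognition is cheaper than searching by exactly the price of one edge. In the second, evaluating the recognition rate is equivalent to evaluating $C_2$. We do not know the value of $C_2$, nor whether the channel term ever dominates for $s=3,4,5$.

Randomization leads to Shannon's original problem. By a *Las Vegas* algorithm we mean a probability distribution on deterministic recognizing algorithms. Its cost is the maximum over $H$ of the expected number of queries.

**Theorem 4.** *For $\ell\ge3$, the least cost of a Las Vegas $\mathcal F(t,2,\ell)$-recognizing algorithm is $\big((\ell-1)/\overline C\big)\log_2t\,(1+o(1))$.*

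The last result concerns non-adaptive algorithms.

**Theorem 5.** *Let $\ell\ge2$ and $t\ge s+\ell$. For a code $X$ the following are equivalent:*

- *(a) $X$ is an $\mathcal F(t,s,\ell)$-recognizing algorithm;*
- *(b) the answers to $X$ determine the number of active vertices of $H\in\mathcal F(t,s,\ell)$;*
- *(c) $X$ is both a CF $(s-1,\ell)$-code and a CF $(s,\ell-1)$-code.*

*Hence $\widetilde N^{na}(t,s,\ell)$ lies between the maximum and the sum of $N_{cf}(t,s-1,\ell)$ and $N_{cf}(t,s,\ell-1)$.*

### Proof of Theorem 1

Let the algorithm make at most $N$ queries. We use the following observation twice. Suppose that $H$ and $H'$ produce the same sequence of answers, and that $H''$ agrees with them on every query on which they agree. Then $H''$ produces that sequence too.

*The first term.* Let $s\ge2$. We extend the union argument used for $\ell=1$ in [4]. For each $U\subseteq V$ of size $(s-1)\ell$, fix a hypergraph $H_U$ whose $s-1$ edges partition $U$ into $\ell$-sets.

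Suppose that $H_U$ and $H_{U'}$, $U\ne U'$, produce the same answers. Form $H''\in\mathcal F(t,s,\ell)$ by adding to $H_U$ an edge of $H_{U'}$ not contained in $U$. By the observation, $H''$ produces the same answers. But it has more active vertices, a contradiction. Therefore
$$N\ge\log_2\binom t{(s-1)\ell}=(s-1)\ell\log_2t-O(1).$$

*The second term.* Let $\ell\ge2$. Take disjoint sets $V_1,\dots,V_s\subseteq V$ of size $\lfloor t/s\rfloor$ and put
$$m=\left\lfloor\log_2\binom{\lfloor t/s\rfloor}{\ell-1}\right\rfloor=(\ell-1)\log_2t-O(1).$$
Represent the $2^m$ messages $x_i$ of user $i$ by distinct $(\ell-1)$-sets $e_i(x_i)\subseteq V_i$. Let $H_x$ have the edges $e_1(x_1),\dots,e_s(x_s)$. A query $S$ to $H_x$ is a protocol step with $T_i=\{x_i:e_i(x_i)\subseteq S\}$. So the algorithm, padded with empty queries, defines a protocol of length $N$.

Suppose that $x$ and $x'$ differ only in coordinate $i$ and produce the same output. Choose $v\in e_i(x_i')\setminus e_i(x_i)$, and form $H''$ from $H_x$ by adding $v$ to the $i$-th edge. A query negative for $H_x$ is negative for $H''$. A query positive for both $H_x$ and $H_{x'}$ contains either one of their common edges or the set $e_i(x_i)\cup e_i(x_i')$, so it is positive for $H''$.

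Thus $H''$ produces the same answers as $H_x$ and has one more active vertex, a contradiction. The protocol is therefore zero-error, and (1) gives $N\ge n_s(m)\ge m/C_s$. $\square$

### Proof of Theorem 2

We write the vertices as words. The first phase learns longer and longer prefixes of the active vertices, until all $s$ edges become visible. The second phase mostly stops learning letters. It only checks whether active vertices that have agreed so far also agree in the next letter, and this check can be run through the channel. The procedure is summarized in Alg. 1, which calls Alg. 2 and Alg. 3.

The first lemma is the algorithm of [1] in the form we need.

**Lemma 1.** *Let a hidden hypergraph on a linearly ordered set $Z$ have at most $s$ edges, each of size at most $\ell$. It can be learned with $O(1)$ queries and at most $s\ell$ vertex searches. In a vertex search one has to identify a certain active vertex $v$, and each comparison "is $v\le w$?", $w\in Z$, costs one query.*

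*Proof.* Let $F$ be the set of active vertices found so far, initially empty. Query $T$ and $T\cup(Z\setminus F)$ for every $T\subseteq F$. If the two answers always agree, monotonicity gives $Q(S)=Q(S\cap F)$ for all $S$, and the hypergraph is known.

Otherwise fix a set $T$ for which they differ, and put $S_w=T\cup\{u\in Z\setminus F:u\le w\}$. Let $v$ be the least $w$ with $Q(S_w)=1$. Then $v\notin F$ and $Q(S_v\setminus\{v\})=0$, so $v$ is active. Moreover, $Q(S_w)=1$ exactly when $v\le w$. Identify $v$, add it to $F$ and repeat. There are at most $s\ell$ active vertices. $\square$

Let $A$ be the set of active vertices of $H$, and let $\pi$ map a subset of $V$ containing $A$ to a set $Z$. The *quotient* $H/\pi$ is the hypergraph on $Z$ whose edges are the inclusion-minimal sets among $\pi(e)$, $e\in E$. Its active vertices lie in $\pi(A)$. A query $S$ to $H/\pi$ is answered by the query $\pi^{-1}(S)$ to $H$.

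**Lemma 2.** *If $|\pi(A)|>(s-1)\ell$, then $H$ has exactly $s$ edges, and the image of each edge has an element that lies in the image of no other edge. Hence all $s$ images are edges of $H/\pi$, and its set of active vertices is $\pi(A)$.*

*Proof.* The images of at most $s-1$ edges cover at most $(s-1)\ell$ elements, so they cannot cover $\pi(A)$. $\square$

Put $L=\lceil(\log_2t)^{1/3}\rceil$, $m=\lceil(\log_2t)/L\rceil$ and $q=2^m$. After adding inactive vertices, we may assume that $V=[q]^L$. Let $v_j$ be the $j$-th letter of $v$, and let $\pi_j(v)=(v_1,\dots,v_j)$.

**The first phase.** For $j=1,2,\dots$ we learn $H/\pi_j$ by Lemma 1, using the lexicographic order. We stop at the first index $J$ such that $J=L$ or $H/\pi_J$ has more than $(s-1)\ell$ active vertices. By Lemma 2,
$$|\pi_i(A)|\le(s-1)\ell\quad\text{for all } i<J.\tag{3}$$

To avoid paying twice for the same prefix, we keep lists $K_i\subseteq\pi_i(A)$ of the prefixes of length $i$ found so far in the whole phase. Each vertex search proceeds letter by letter. Once $v_1,\dots,v_{i-1}$ are known, one comparison answers any question "is $v_i\le a$?". So at most $2|K_i|\le2s\ell$ comparisons either find $(v_1,\dots,v_i)$ in $K_i$ or show that it is absent. In the latter case we find $v_i$ by binary search with $m$ comparisons and add the new prefix to $K_i$.

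At most $|\pi_i(A)|$ binary searches are made at position $i$. By (3) and $|\pi_J(A)|\le s\ell$, the first phase takes at most
$$\big((s-1)\ell J+\ell\big)m+O(L^2)\tag{4}$$
queries. If $J=L$, then $H$ is known. Assume from now on that $J<L$.

**The second phase.** By Lemma 2, $H$ has exactly $s$ edges $e_1,\dots,e_s$. We maintain a known family of disjoint subsets of $V$, called *cells*. The *trace* of an edge is the set of cells that it meets. Before step $j$, for $j=J+1,\dots,L$, the following conditions hold:

- (i) there are more than $(s-1)\ell$ cells, each of them meets $A$, and together they cover $A$;
- (ii) the traces of all edges are known;
- (iii) active vertices in the same cell have the same first $j-1$ letters.

Initially the cells are the fibres of $\pi_J$ over $\pi_J(A)$, and the conditions follow from Lemma 2.

Call a cell *private* if it belongs to exactly one trace. By (i) and Lemma 2, every trace has a private cell. A cell *splits* at step $j$ if it contains two active vertices with different $j$-th letters. For a cell $B$ and a set $T\subseteq[q]$, write $B[T]=\{v\in B:v_j\in T\}$. We have two ways to detect splitting.

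*The single check (Alg. 2).* Let $B$ belong to the trace of $e_i$. Query the union of $B[T]$ and the other cells of this trace. This set misses the private cells of all other edges. So the answer is $1$ exactly when the $j$-th letters of all vertices of $e_i\cap B$ lie in $T$.

With $m$ such queries, find the largest $j$-th letter $a$ occurring in $e_i\cap B$. Then make the query with $T=\{a\}$ for every edge meeting $B$. The cell does not split if and only if all these answers are $1$. The check takes at most $m+s$ queries.

*The joint check (Alg. 3).* Let $B_i$ be a private cell of $e_i$ for each $i\in[s]$. Let $D_i\neq\varnothing$ be the set of $j$-th letters of the active vertices in $B_i$. Query the union of $B_1[T_1],\dots,B_s[T_s]$ and all cells other than $B_1,\dots,B_s$. This answers the question
$$\text{is } D_i\subseteq T_i\text{ for at least one } i\,?\tag{5}$$
By taking all but one of the sets empty, we can also ask about a single $D_i$.

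Run a zero-error protocol of length $n_s(m)$, using the answers to (5) as its outputs. Let $y$ be the resulting word. Let $Y_i$ be the set of $i$-th coordinates of the isolated tuples that produce $y$. With $s$ more queries, test whether $D_i\subseteq Y_i$ for every $i$, and *accept* if so.

If no $B_i$ splits, then $D_1\times\dots\times D_s$ is a single tuple. This tuple produces $y$, so we accept.

Conversely, suppose that we accept. We claim that
$$\text{every } x\in D_1\times\dots\times D_s\text{ produces } y.\tag{6}$$
Follow the run step by step. If the answer at a step was $1$, then $x_i\in D_i\subseteq T_i$ for some $i$, and $x$ gives output $1$. If the answer was $0$, then no tuple producing $y$ has its $i$-th coordinate in $T_i$. Hence $Y_i\cap T_i=\varnothing$ for all $i$, and $x$ gives output $0$. This proves (6).

Since all tuples are isolated, (6) forces $|D_i|=1$ for every $i$. So $n_s(m)+s$ queries decide whether any of $B_1,\dots,B_s$ splits.

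*Checking all cells.* Put $M=\max\{(s-1)\ell m,\ (\ell-1)n_s(m)\}$. We show that $M+O(1)$ queries decide whether any cell splits at step $j$.

Suppose first that some trace has $\ell$ cells. Its edge has exactly one vertex in each of them, so its private cells cannot split. All remaining cells belong to the other $s-1$ traces. Hence at most $(s-1)\ell$ single checks suffice.

Now suppose that every trace has at most $\ell-1$ cells. By (i), the number of cells is $(s-1)(\ell-1)+r$ for some $r$ with $1\le r\le\ell-1$. Any $s-1$ traces cover at most $(s-1)(\ell-1)$ cells, so every trace has at least $r$ private cells. We cover $rs$ private cells by $r$ joint checks, and the other $(s-1)(\ell-1-r)$ cells by single checks. Up to an additive constant, the number of queries is at most
$$r\,n_s(m)+(\ell-1-r)(s-1)m\le(\ell-1)\max\{n_s(m),(s-1)m\}\le M.$$

*Updating the cells.* If no cell splits, conditions (i)–(iii) hold for step $j+1$ with the same cells. Otherwise define $\pi(v)=(B,v_j)$ for $v$ in a cell $B$. This map takes at most $s\ell q$ values, so Lemma 1 with binary search learns $H/\pi$ in $O(m)$ queries. Take the fibres of $\pi$ over $\pi(A)$ as the new cells. By Lemma 2, they satisfy (i)–(iii) for step $j+1$.

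Each update increases the number of cells. This number starts above $(s-1)\ell$ and never exceeds $s\ell$, so there are fewer than $\ell$ updates.

After step $L$, conditions (i) and (iii) show that every cell contains exactly one active vertex. The traces therefore give $H$ up to isomorphism. The second phase takes at most $(L-J)M+O(L+m)$ queries. Adding (4) and using (1), we obtain a total of at most
$$LM+O(m+L^2)=c(s,\ell)\log_2t\,(1+o(1)).\qquad\square$$

```
Algorithm 1: Recognizing the hidden hypergraph
Data:   the vertex set V = [q]^L
Result: the isomorphism type of H

J := 0;
repeat
    J := J + 1;  learn H/π_J, reusing the known prefixes;
until J = L or H/π_J has more than (s−1)ℓ active vertices;
cells := fibres of π_J over the active vertices of H/π_J;
for j = J+1, ..., L do
    decide by Alg. 2 and Alg. 3 whether some cell splits;
    if so, learn the quotient by (cell, j-th letter) and update the cells;
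return the last quotient learned, restricted to its active vertices;
```

```
Algorithm 2: Single check
Data:   a position j and a cell B
Result: whether B splits

choose an edge e meeting B;
find the largest j-th letter a in e ∩ B by binary search;
for each edge e' meeting B, test whether e' ∩ B ⊆ B[{a}];
report a split if some test fails;
```

```
Algorithm 3: Joint check
Data:   a position j and private cells B_1, ..., B_s, one for each edge
Result: whether some B_i splits

run the protocol on the answers to (5) and obtain the word y;
for each i, test whether D_i ⊆ Y_i;
report a split if some test fails;
```

**Remark.** The first phase alone finds $|E|$, and the first part of the proof of Theorem 1 applies to this task as well. So for $s\ge2$, counting the edges takes $(s-1)\ell\log_2t\,(1+o(1))$ queries. For $s=2$ and $\ell\ge3$ this is strictly cheaper than counting the active vertices.

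### Proof of Theorem 3

We start from an exchange of at most two steps, patterned on the opening of Schalkwijk's strategy [8]. We turn it into a fixed-length zero-error protocol by random hashing and a final colouring. These two tools come from zero-error coding with side information; see Orlitsky [13] and Witsenhausen [14].

*The elementary exchange.* Each of two users holds a letter from $\{\alpha,\beta,\gamma\}$. The first step asks whether somebody holds $\gamma$. Only if the output is $1$, a second step asks whether somebody holds $\alpha$. The output words, and the pairs that produce them, are
$$0:\ \{\alpha,\beta\}^2,\qquad 11:\ \alpha\gamma,\ \gamma\alpha,\qquad 10:\ \beta\gamma,\ \gamma\beta,\ \gamma\gamma.$$

Let $p=1/\rho$, so that $2p^3=1-p^2$. Define a probability distribution $P$ and weights $u$ by
$$P(\alpha)=\frac{p+p^2}2,\qquad P(\beta)=\frac{p-p^2}2,\qquad P(\gamma)=1-p,$$
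$$u(\alpha)=u(\beta)=1,\qquad u(\gamma)=\frac{p^2}{1-p}=\frac{1+p}{2p}.$$
For every letter $b$ and every output word $y$, of length $|y|$, we have
$$\sum_{a:\ (a,b)\text{ produces }y}P(a)u(a)\le p^{|y|}u(b).\tag{7}$$
Indeed, all non-empty sums are covered by the identities
$$P(\alpha)+P(\beta)=p,\qquad P(\gamma)u(\gamma)=p^2,\qquad P(\alpha)=P(\beta)+p^2=p^2u(\gamma).$$

*Blocks.* Fix $k$ so large that $R\triangleq\log_2\rho-\frac1k\log_2\big(2(k+1)^2\big)$ is positive. Extend $P$ and $u$ multiplicatively to words of length $k$. Divide these words into classes according to their letter counts, and let $W$ be a class of the largest total probability. Both $P$ and $u$ are constant on $W$, and each word of $W$ has probability at least $1/((k+1)^2|W|)$.

Two words of $W$ are exchanged letter by letter. The output $y$ has length between $k$ and $2k$ and parses uniquely into the $k$ elementary outputs. Multiply the inequalities (7) over the $k$ positions, keep only the terms from $W$, and cancel $u$. For every $\mathbf b\in W$ this gives
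$$\big|\{\mathbf a\in W:(\mathbf a,\mathbf b)\text{ produces }y\}\big|\le(k+1)^2p^{|y|}|W|.\tag{8}$$
The same holds with the users interchanged.

*The protocol.* Let $q=2^m$. The message pairs consistent with the outputs so far form a bipartite graph $G$ on two copies of $[q]$, known to both users. We keep an upper bound $\Delta$ on its degrees, initially $\Delta=q$. Put $\Delta_0=3|W|\ln(4q|W|)$.

Suppose that $\Delta\ge\Delta_0$. Then the vertices of $G$ can be labelled by words of $W$ so that each vertex has at most $2\Delta/|W|$ neighbours with any given label. To see this, choose the labels independently and uniformly. By the Chernoff bound and the union bound, the probability of failure is at most
$$2q|W|\exp\big(-\Delta/(3|W|)\big)\le\tfrac12.$$
Fix such a labelling and let the users exchange the labels of their messages. If the output is $y$, then by (8) we may replace $\Delta$ with
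$$2(k+1)^2p^{|y|}\Delta\le2^{-R|y|}\Delta.$$
Repeating this, we reach $\Delta<\Delta_0$ after at most $m/R+2k$ steps, whatever the messages are.

Now colour each side of $G$ greedily with at most $\Delta_0^2$ colours, so that vertices with a common neighbour get different colours. The users send their colours in turn, which takes $O(\log m)$ steps for fixed $k$. Every pair is now isolated. After padding the runs to a common length, we obtain $n_2(m)\le m/R+O(\log m)$. Thus $C_2\ge R$, and letting $k\to\infty$ gives $C_2\ge\log_2\rho$.

*More users.* Cut each of $s$ messages of $2m$ bits into two halves. For each $i$, run a two-user zero-error protocol on the first half of message $i$ and the second half of message $i+1$, with indices modulo $s$ and the other users silent. Changing exactly one message changes the output of at least one run. Hence $n_s(2m)\le s\,n_2(m)$, and $C_s\ge2C_2/s$. $\square$

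### Proof of Theorem 4

*Upper bound.* Fix $0<R<\overline C$. Take two-user protocols of length at most $m/R$ in which a fraction $\varepsilon_m=o(1)$ of the pairs is not isolated. We use them in the joint check with two changes:

- The letters in $B_1$ and $B_2$ are first renamed by independent uniformly random permutations of $[q]$.
- If the check does not accept, both cells are examined by single checks.

The modified check never errs. Indeed, suppose that it accepts. The proof of (6) did not use the zero-error property, so (6) holds. Take $a\in D_1\subseteq Y_1$. By the definition of $Y_1$, some isolated pair $(a,b)$ produces $y$. By (6), so does $(a,b')$ for every $b'\in D_2$. Hence $D_2=\{b\}$, and symmetrically $|D_1|=1$.

If neither cell splits, the pair of renamed letters is uniform, and we accept whenever it is isolated. The expected number of queries is then at most $m/R+2+\varepsilon_m(2m+4)=m/R+o(m)$. Splitting occurs at fewer than $\ell$ steps, each of which costs $O(m)$ queries.

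The count in the proof of Theorem 2 now bounds the expected total by $\max\{\ell,(\ell-1)/R\}\log_2t\,(1+o(1))$. Since $R<2/3$ by (2) and $\ell\ge3$, the second term is the larger. Let $R\to\overline C$.

*Lower bound.* Let a Las Vegas algorithm have cost $N$, and take $m$ and $H_x$ from the proof of Theorem 1. By averaging, some deterministic recognizing algorithm makes at most $N$ queries on average over uniform $x$. As in that proof, it defines a variable-length protocol in which every pair is isolated. The end of a run is determined by the outputs.

Cut long messages into $K$ blocks of $m$ bits, padding the last block. Run this protocol on the blocks in turn, and truncate or pad the whole run to $\lceil K(N+1)\rceil$ steps. Every pair of messages whose run finishes in time is isolated. By the law of large numbers, the fraction of such pairs tends to $1$ as $K\to\infty$. Thus $\overline C\ge m/(N+1)$, where $m=(\ell-1)\log_2t-O(1)$. $\square$

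### Proof of Theorem 5

Clearly (a) implies (b).

*(b) implies (c).* Suppose that $\mathcal S,\mathcal L$ violate the CF $(s-1,\ell)$ property. Take the hypergraph with the edges $\{v\}$, $v\in\mathcal S$. Adding the edge $\mathcal L$ to it changes no answer.

Suppose instead that $\mathcal S,\mathcal L$ violate the CF $(s,\ell-1)$ property. Then the single edge $\mathcal L$ gives the same answers as the $s$ edges $\mathcal L\cup\{v\}$, $v\in\mathcal S$. In both cases the two hypergraphs have different numbers of active vertices, contrary to (b).

*(c) implies (a).* Since $t\ge s+\ell$, both cover-free properties also hold for smaller disjoint sets. Let $H(V,E)\ne H'(V,E')$ in $\mathcal F(t,s,\ell)$ give the same answers. We first prove the following statement, which also holds with $H$ and $H'$ interchanged.

> $(*)$ If $e\in E$ contains no edge of $H'$, then $|e|=\ell$, $|E'|=s$, and $e$ contains every vertex of degree at least $2$ in $H'$.

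Choosing a vertex outside $e$ in each edge of $H'$ gives a set $\mathcal S$ with $|\mathcal S|\le s$. If $|E'|<s$, or if two edges of $H'$ share a vertex outside $e$, we can arrange that $|\mathcal S|\le s-1$. So if any conclusion of $(*)$ fails, one of the two cover-free properties gives a query that contains $e$ and avoids $\mathcal S$. This query is positive for $H$ and negative for $H'$, a contradiction. This proves $(*)$.

No edge $e$ of one hypergraph properly contains an edge $e'$ of the other. Otherwise $|e'|<\ell$, so by $(*)$ the set $e'$ contains an edge of the first hypergraph, and that edge is properly contained in $e$. Hence $(*)$ applies to every edge of $E\setminus E'$ and of $E'\setminus E$.

Without loss of generality, $E\setminus E'\ne\varnothing$. Then $|E'|=s\ge|E|$, so $E'\setminus E\ne\varnothing$, and therefore $|E|=s$ as well. In particular, $|E\setminus E'|=|E'\setminus E|$.

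Let $D$ and $D'$ be the sets of vertices of degree at least $2$ in $H$ and $H'$. By $(*)$, a vertex of $D'$ lies in all edges of $E\setminus E'$, so its degree in $H$ is at least its degree in $H'$. Thus $D'\subseteq D$, and by symmetry $D=D'$.

It follows that each edge of $E\setminus E'$ consists of $D$ and $\ell-|D|$ vertices that lie in no other edge of $H$. The same is true of the edges of $E'\setminus E$ in $H'$. Pair the edges of $E\setminus E'$ with those of $E'\setminus E$, and match their vertices of degree one. Keep $D$ and the vertices of the common edges fixed, and match the inactive vertices arbitrarily. This is an isomorphism from $H$ to $H'$. $\square$
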